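# Calibration from sequential experiments: optimal confidence sets and the smoothness threshold $d^2/8$

Claude

*Autonomous unpublished manuscript*

**Summary.** The paper determines how small a confidence set for the best parameter of an inexact computer model can be when each input may depend, through an unknown rule, on earlier observations. Suppose that the $n$ inputs end up filling a $d$-dimensional cube and that the discrepancy has Sobolev smoothness $s>d/2$. The optimal diameter is then of exact order
$$n^{-1/2}+n^{-s(d+4)/\{d(2s+d)\}}.$$
Root-$n$ calibration is therefore possible if and only if $s\geqslant d^2/8$. A set attaining this rate is constructed. It has coverage at every sample size under every sequential design, and above the threshold it can be made semiparametrically efficient. The lower bound applies to all confidence sets and estimators, for every regular computer model.

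*Keywords*: Adaptively collected data; Minimax rate; Model discrepancy; Quadrature; Sequential design; Uncertainty quantification

## 1. Introduction

A computer model rarely reproduces a physical system exactly. Calibration then seeks the parameter whose output is closest to the system's response over the whole input space. Physical observations are noisy and few, so the answer should be a set of parameters that contains the best one with a stated probability.

Kennedy and O'Hagan (2001) gave the standard Bayesian treatment. Tuo and Wu (2015) and Wong *et al.* (2017) developed large sample frequentist methods, the former efficient when the inputs are independent and uniform. Plumlee (2019) pointed out that the analyst often has no control over the inputs. He asked for coverage at every sample size, however the inputs arose, and built a set that has this property and is also consistent. Two matters were left unsettled. His definition of coverage excludes inputs that depend on the errors, and consistency does not say how small a valid set can be.

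Inputs do depend on earlier errors whenever an experimenter looks at results before choosing the next run. This may follow a formal criterion (Williams *et al.*, 2011), or it may be a matter of unrecorded judgement. Such feedback is known to make inference harder (Khamaru *et al.*, 2021; Lattimore, 2023). One might hope that it does no harm if the finished design is space filling, since that design could have been planned in advance.

This paper shows that the hope is justified in up to four dimensions and, beyond that, only for sufficiently smooth discrepancies. There are three conclusions.

(a) *Confidence and consistency.* There is a set with finite sample coverage under all sequential designs that eventually excludes every suboptimal parameter whenever the inputs become dense.

(b) *Exact rate.* For space filling designs, the smallest achievable diameter has order $n^{-r}$, where
$$r=\min\left\{\frac12,\ \Big(1+\frac4d\Big)\frac{s}{2s+d}\right\}.\tag{1}$$

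(c) *Efficiency.* If $s>d^2/8$ and the inputs are evenly spread, the set is asymptotically no larger than the efficient ellipsoid for independent inputs.

Without feedback the root-$n$ rate holds for every $s>d/2$, so the threshold is caused by feedback alone.

Two constructions give these results. The first is a quadrature rule whose weights are fixed as the inputs arrive and which has second-order accuracy for every order of arrival. The second is a pair of sequential experiments, with different best parameters, whose data have exactly the same distribution. It shows that no method does better.

Section 2 gives the setting and Section 3 builds the set. Section 4 bounds its size and Section 5 gives the matching lower bound. Sections 6–8 contain comparisons, an example and remarks. The longer proofs are in the appendices.

## 2. Setting and notation

### 2.1. Data and stochastic assumptions

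The input space is $\mathbb X=[0,1]^d$. We observe $(x_i,Y_i)$ with $Y_i=y(x_i)+e_i$ for $i=1,\ldots,n$. The error variance $\sigma^2$ is known, and $0<\alpha<\frac12$.

*Definition 1.* A design is *sequential* if, for some filtration $(\mathcal F_i)$, the input $x_i$ is $\mathcal F_{i-1}$-measurable, while $e_i$ is $\mathcal F_i$-measurable, independent of $\mathcal F_{i-1}$ and $N(0,\sigma^2)$.

The analyst sees the data in time order but does not know the rule that produced the inputs.

Divide $\mathbb X$ into cubic *cells* $c$ with side $h$ and centres $z_c$, where $1/h$ is an integer. The inputs *fill the grid* $(h,m)$ if each cell contains at least $m$ of them. The first $m$ observations in each cell are *retained*, and sums over $i$ run over these unless stated otherwise. Put
$$N=mh^{-d},\qquad b=N^{-1/(2s+d)}.$$
The main case is $m=1$, with $N$ proportional to $n$. There $h/b\to0$ automatically.

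### 2.2. The best parameter

The computer model is $\{f_\theta:\theta\in\Theta\}$. Let $\|\cdot\|_2$ be the norm of $L^2(\mathbb X)$, and let $\Theta^*(y)$ be the set of minimizers of $\|y-f_\theta\|_2$. Let $\|\cdot\|$ be the reproducing kernel Hilbert space norm of a kernel $\kappa$. Euclidean norms are written $|\cdot|$.

*Assumption 1.* The Hilbert space of $\kappa$ is the Sobolev space $H^s(\mathbb X)$, with an equivalent norm, for some real $s>d/2$. Each $f_\theta$ is bounded and measurable, and $\sup_{\theta,t}\|f_\theta-f_t\|<\infty$.

This assumption is in force throughout. The Matérn kernel of index $\nu$ has $s=\nu+d/2$ (Wendland, 2004).

Following Plumlee (2019), fix a bound $\eta$ on the discrepancy. Call $y$ *admissible* if $\Theta^*(y)$ is not empty and $\|y-f_\theta\|\leqslant\eta$ for all $\theta\in\Theta^*(y)$. We also use his set of discrepancies that leave $\theta$ optimal,
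$$I(\theta)=\{\delta:\|\delta\|\leqslant\eta\text{ and }\theta\in\Theta^*(f_\theta+\delta)\}.$$

*Definition 2.* A set $S$ has *sequential coverage* if $\mathbb P(\theta\in S)\geqslant1-\alpha$ for every admissible $y$, every $\theta\in\Theta^*(y)$ and every sequential design.

Coverage and consistency need no further conditions. Rates need the usual regularity.

*Assumption 2.* The set $\Theta\subset\mathbb R^p$ is compact and $\theta\mapsto f_\theta$ is continuous into $C(\mathbb X)$. A response $y_0$ has a unique best parameter $\theta_0$, which is interior, and $\|y_0-f_{\theta_0}\|<\eta$. Near $\theta_0$ the map $\theta\mapsto f_\theta$ is twice continuously differentiable into $C(\mathbb X)$, and $\|f_\theta-f_{\theta_0}\|\to0$ as $\theta\to\theta_0$. With derivatives taken in $\theta$, the matrices
$$W=\int\nabla f_{\theta_0}\nabla f_{\theta_0}^{\mathrm T},\qquad V=W-\int(y_0-f_{\theta_0})\nabla^2f_{\theta_0}$$
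are positive definite.

Let $\mathcal Y_\epsilon$ be the set of admissible $y$ with $\|y-y_0\|\leqslant\epsilon$. For small $\epsilon$, each such $y$ has a unique best parameter $\theta^*$, by lemma 5 below. The proposed set does not use $y_0$ or $\theta_0$.

## 3. A set with sequential coverage

### 3.1. Weights that are fixed on arrival

To first order, the best parameter is an integral of the form $\int gy$. We shall estimate it by $\sum w_iY_i$. The noise in this sum is a martingale provided that $w_i$ does not depend on later inputs.

Take $m=1$ for now, and let $x_c$ be the first input in cell $c$. The weight $a_c=\int_cg$ is allowed, but it leaves a first-order error because $x_c$ may lie anywhere in the cell. Ordinary high order quadrature would remove this error by revising earlier weights. We pass it on to cells that have not yet been visited.

Fix an integer $L\geqslant75d$. A *chain* along axis $j$ is a maximal set of cells whose centres differ only in coordinate $j$, and there by multiples of $Lh$. When $c$ is visited, it is given two *partners* along each axis:

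(a) the nearest unvisited cell in its chain, at distance $r$, say;

(b) the nearest unvisited cell in its chain among those at distance at least $2r$, at distance $R$, say.

Ties are broken by a fixed rule. The distance is $\infty$ if there is no such cell. Partners at distance $b$ or more are not used.

For a function $v$, interpolate $v$ at the centres of $c$ and of its usable partners along axis $j$, by a polynomial of degree at most 2, 1 or 0 as appropriate. Write the derivative of this polynomial at $z_c$ as
$$D_{cj}v=\sum_{c'}\Gamma_{cj}(c')\,v(z_{c'}).$$
The weights are defined by
$$w_c=a_c+\sum_{c'}\sum_{j=1}^d\pi_{c'j}\Gamma_{c'j}(c),\qquad \pi_c=\int_cg(x)(x-z_c)\,\mathrm dx-w_c(x_c-z_c).\tag{2}$$

The coefficient $\Gamma_{c'j}(c)$ vanishes unless $c'=c$ or $c'$ was visited before $c$. System (2) is thus triangular in the order of arrival. Its diagonal entries are within $3d/(4L)$ of 1, since $|\Gamma_{cj}(c)|\leqslant3/(2Lh)$. Hence $w_c$ is determined as soon as $x_c$ is seen.

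For general $m$, apply this construction separately to the first visits, the second visits and so on, and divide all weights by $m$. Call the results $w_i[g]$. They are linear in $g$ and $\mathcal F_{i-1}$-measurable. Vector-valued $g$ is treated coordinatewise.

Put $\gamma=2$ if $s>2$, and otherwise fix $\gamma\in(d/2,s)$. Write
$$\|u\|_b=\|u\|_2+b^s\|u\|.$$
The letter $C$ denotes constants that do not depend on $h$, $m$, $L$ or the design.

*Proposition 1.* For any positions and any order of the inputs, with $c(i)$ the cell of $x_i$,
$$|w_i[g]|\leqslant\frac{3\|g\|_\infty}{N},\qquad\Big|w_i[g]-\frac{a_{c(i)}}m\Big|\leqslant\frac{150\,d\,\|g\|_\infty}{LN}.\tag{3}$$
If the grid is filled and $h\leqslant b$, then for all $u\in H^s(\mathbb X)$
$$\Big|\sum_iw_i[g]\,u(x_i)-\int gu\Big|\leqslant CL\|g\|_\infty(h/b)^\gamma\|u\|_b.\tag{4}$$

The proof is in Appendix A.

### 3.2. The set

Let $K$ be the kernel matrix of the retained inputs. Put $\lambda=b^{-d}$ and
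$$\mathcal Q(v)=v^{\mathrm T}K(K+\lambda I)^{-1}v.$$

For each $\theta$, fix a bounded $g_\theta:\mathbb X\to\mathbb R^p$ with $\int g_\theta g_\theta^{\mathrm T}\preceq I$. We take $g_\theta=W_\theta^{-1/2}\nabla f_\theta$, where $W_\theta=\int\nabla f_\theta\nabla f_\theta^{\mathrm T}$, whenever this is defined and bounded. Otherwise we take $g_\theta=0$.

Fix $\alpha'\in(0,\alpha/2)$. Let $\chi_p(a)^2$ be the upper $a$-quantile of the $\chi^2_p$-distribution. The residuals $\tilde e_i=Y_i-f_\theta(x_i)-\delta(x_i)$ face two tests:
$$\mathcal Q(\tilde e)\leqslant\sigma^2\{\log\det(I+K/\lambda)+2\log(1/\alpha')\},\tag{5}$$
$$\Big|\sum_iw_i[g_\theta]\tilde e_i\Big|\leqslant\frac{\sigma}{\sqrt N}\Big\{\chi_p(\alpha-2\alpha')+\frac{150\,d\,\|g_\theta\|_\infty}{L\sqrt{\alpha'}}\Big\}.\tag{6}$$
The *sequential calibration set* is
$$\mathrm{SCS}=\{\theta\in\Theta:\text{some }\delta\in I(\theta)\text{ satisfies (5) and (6)}\}$$
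if the grid is filled, and is $\Theta$ otherwise. Test (5) locates the response at the nonparametric rate. Test (6) sharpens this in the directions that determine the parameter.

*Theorem 1.* SCS has sequential coverage.

*Proof.* If the grid is not filled, imagine continuing the experiment at the centres of the deficient cells. The extended design is sequential, and the extension can only shrink the set. We may therefore assume that the grid is always filled.

For $\theta\in\Theta^*(y)$, the discrepancy $y-f_\theta$ lies in $I(\theta)$ and has residuals $e$. It suffices to bound the probability that $e$ fails either test.

Test (5) is the self-normalized bound of Abbasi-Yadkori (2012), whose proof is short. For fixed bounded $\zeta$, the variable
$$\exp\Big[\sigma^{-2}\sum_i\{\zeta(x_i)e_i-\zeta(x_i)^2/2\}\Big]$$
has mean 1. Averaging over a Gaussian process $\zeta$ with covariance $\sigma^2\kappa/\lambda$ gives
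$$\mathbb E\big[\det(I+K/\lambda)^{-1/2}\exp\{\mathcal Q(e)/(2\sigma^2)\}\big]=1.\tag{7}$$
By Markov's inequality, $e$ fails test (5) with probability at most $\alpha'$.

For test (6), write $\sum w_i[g_\theta]e_i=M_0+M_1$ with $M_0=m^{-1}\sum a_{c(i)}e_i$. The conditional covariances of the terms of $M_0$ add up to the non-random matrix
$$\sigma^2m^{-1}\sum_ca_ca_c^{\mathrm T}\preceq\sigma^2I/N.$$
The exponential martingale then shows that $M_0$ is exactly normal with this covariance. So $|M_0|$ exceeds the first part of the threshold with probability at most $\alpha-2\alpha'$.

The sum $M_1$ is a martingale, and (3) gives
$$\mathbb E|M_1|^2\leqslant\sigma^2(150\,d\,\|g_\theta\|_\infty)^2/(L^2N).$$
Thus $|M_1|$ exceeds the second part with probability at most $\alpha'$. □

Both tests are convex constraints on the values $\delta(x_i)$. The finite convex programmes of Plumlee (2019), section 4, can therefore be used with (5) and (6) in place of the sum of squares. His relaxations of $I(\theta)$ enlarge the set and so preserve coverage.

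## 4. Consistency and size

The grid need not be chosen in advance. Let $\mathrm{SCS}_n^\infty$ be the intersection over $j\geqslant1$ of the sets built from $n$ observations with $h=2^{-j}$, $m=1$, $L=75d$, level $2^{-j}\alpha$ and $\alpha'=2^{-j}\alpha/3$.

*Theorem 2.* Let $y$ be admissible and $\theta\in\Theta^*(y)$. Under any infinite sequential design,
$$\mathbb P(\theta\in\mathrm{SCS}^\infty_n\text{ for all }n)\geqslant1-\alpha.$$
Almost surely on the event that the inputs are dense in $\mathbb X$,
$$\limsup_{n\to\infty}\ \sup_{t\in\mathrm{SCS}^\infty_n}\|y-f_t\|_2\leqslant\|y-f_\theta\|_2.$$

The parameter space is arbitrary here, and the inputs need not have a limiting distribution. For regular models there is also a rate.

*Theorem 3.* Under assumption 2, let $N\to\infty$ and $h/b\to0$.

(a) Fix $L$, $\alpha'$ and a sufficiently small $\epsilon$. On the event that the grid is filled,
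$$\sup_{t\in\mathrm{SCS}}|t-\theta^*|=O_{\mathrm p}\{N^{-1/2}+(h/b)^\gamma b^s\},$$
uniformly over $y\in\mathcal Y_\epsilon$ and all sequential designs.

(b) Let $y=y_0$, and let the grid be filled with probability tending to 1. Suppose that $\alpha'\to0$, $L\sqrt{\alpha'}\to\infty$ and $L(h/b)^\gamma b^s=o(N^{-1/2})$. Then there are random centres $\bar\theta$ such that $\sqrt N(\bar\theta-\theta_0)$ converges in distribution to $N(0,\sigma^2V^{-1}WV^{-1})$ and
$$\sup_{t\in\mathrm{SCS}}\sqrt N\,|W^{-1/2}V(t-\bar\theta)|\leqslant\sigma\chi_p(\alpha)+o_{\mathrm p}(1).$$

Both theorems are proved in Appendix B.

The covariance in part (b) is the semiparametric efficiency bound of Tuo and Wu (2015) for $N$ independent uniform inputs. If $s>d^2/8$ and $m=1$, the conditions on $L$ and $\alpha'$ hold when $L$ and $1/\alpha'$ are of order $\log N$. This covers every design that places one input in each cell, however the positions and order are chosen.

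Independent uniform inputs are also covered. Take $h^{-d}\sim n/\log^3n$ and $m=\lfloor\{1-(\log n)^{-1/2}\}nh^d\rfloor$. Chernoff's bound shows that the grid is filled with probability tending to 1, and $N/n\to1$. Above the threshold, protection against all sequential designs therefore has no asymptotic cost in the classical setting.

## 5. The exact rate

*Theorem 4.* Under assumption 2, fix a small $\epsilon>0$ and any $\iota>0$, and put
$$\rho=N^{-1/2}+(h/b)^2b^s.$$
There is $c_1>0$ such that the following holds whenever $N$ is sufficiently large, $h/b$ is sufficiently small and $n\geqslant N$. For every set $S$ with sequential coverage, there are $y\in\mathcal Y_\epsilon$ and a sequential design of size $n$ that fills the grid almost surely, for which
$$\mathbb P\{\operatorname{diam}(S)\geqslant c_1\rho\}\geqslant1-2\alpha-\iota.$$
For every estimator $\hat\theta$, there is such a pair with $\mathbb P(|\hat\theta-\theta^*|\geqslant c_1\rho)\geqslant\frac12-\iota$.

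The proof is in Appendix C, and its idea is as follows. Two Bayesian observers begin with different prior means. Every input is placed where their current posterior means agree, so no observation favours either observer. The difficulty is that this zero set must reach every cell.

We move the zero set by giving the observers side information, which makes the difference of their means a martingale. Sweeping a block of side $b$ inflates that martingale by a factor of order at most $(b/h)^2$. It may grow to size $b^s$ within the available posterior variance, so it can start at size $(h/b)^2b^s$.

Theorems 3 and 4 match for every $m$ when $s>2$. Their main consequence concerns designs that fill space as well as any $n$ points can, up to a constant. Fix $C_0\geqslant2$. Call a design of size $n$ *space filling* if, almost surely, every point of $\mathbb X$ is within $C_0n^{-1/d}$ of an input in the maximum norm.

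*Theorem 5.* Under assumption 2, consider $y\in\mathcal Y_\epsilon$, with $\epsilon$ small, and all space filling sequential designs. Let $r$ be given by (1). Some set with sequential coverage has diameter $O_{\mathrm p}(n^{-r})$ uniformly. No such set, and no estimator, has a better rate: the bounds of theorem 4 hold with $\rho=n^{-r}$. In particular, **the root-$n$ rate is attainable if and only if $s\geqslant d^2/8$.**

*Proof.* Take $m=1$. For the upper bound use $1/h=\lfloor n^{1/d}/(3C_0)\rfloor$, so that every space filling design fills the grid. For the lower bound use $1/h=\lfloor n^{1/d}\rfloor$, so that every design that fills the grid is space filling. In both cases $N\asymp n$ and
$$(h/b)^2b^s\asymp n^{-s(d+4)/\{d(2s+d)\}}.$$
If $s\leqslant2$, then $(h/b)^2b^s\leqslant(h/b)^\gamma b^s\leqslant h^\gamma=o(n^{-1/2})$, so the bounds match in that case too. Finally, $2s(d+4)\geqslant d(2s+d)$ is equivalent to $8s\geqslant d^2$. □

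For the constant model $f_\theta\equiv\theta$, the best parameter is $\int y$. Theorem 5 thus also gives the minimax rate for the average of a regression function under unknown space filling sequential sampling.

## 6. Connections and contrasts with other methods

### 6.1. The conservative and consistent set

The set of Plumlee (2019) compares the full residual sum of squares with a $\chi^2_n$-quantile. For fixed $n$ it has sequential coverage, because feedback does not change the distribution of $\sum_{i=1}^ne_i^2$.

Its diameter is, however, at least of order $n^{-1/4}$. Take a smooth $v$ with $\int v\nabla f_{\theta_0}\neq0$. Replacing $y_0$ by the candidate $y_0+an^{-1/4}v$ changes the residual sum of squares by at most $a^2\sqrt n\|v\|_\infty^2+O_{\mathrm p}(n^{1/4})$. For small $a$ this is a small fraction of its standard deviation. Both candidates then pass with probability near $1-\alpha$, and their best parameters differ by order $n^{-1/4}$.

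### 6.2. Designs without feedback

When the inputs are independent of the errors, weights may depend on the whole design. Apply lemma 3 below with $m=1$ and a scale $b$ that is a large multiple of $h$. The Hahn–Banach theorem then gives weights with $\sum w_i^2\leqslant C/N$ and
$$\Big|\sum_iw_iu(x_i)-\int u\Big|\leqslant Ch^s\|u\|.$$
For space filling designs, the classical bias-aware interval for $\int y$ (Donoho, 1994; Armstrong and Kolesár, 2018) therefore has length $O(n^{-1/2})$ for every $s>d/2$. The slower rate in theorem 5 is not explained by the final positions of the inputs.

### 6.3. Inference from adaptively collected data

Self-normalized bounds hold for every sequential design (Abbasi-Yadkori, 2012; Chowdhury and Gopalan, 2017), and Mutný and Krause (2022) gave versions for linear functionals. Used alone, test (5) yields the bound $n^{-s/(2s+d)}$.

Fixing weights on arrival is the online debiasing idea of Deshpande *et al.* (2018) and Khamaru *et al.* (2021), developed there for linear models. Rule (2) and its second-order guarantee are, to our knowledge, new. Reweighting methods such as those of Hadad *et al.* (2021) and Leiner *et al.* (2026) need known sampling probabilities.

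Khamaru *et al.* (2021) and Lattimore (2023) proved that feedback can inflate errors relative to design-based standard errors; see also Lin *et al.* (2023). Hu and Simchi-Levi (2026) obtained a sharp bound of this kind for pointwise intervals centred at the kernel ridge estimate, with a specially constructed kernel. These results do not address space filling designs. Theorem 4 imposes that constraint, applies to all procedures and includes every Matérn kernel.

## 7. Example

The simulations of Plumlee (2019) use the kernel $(1+|x-x'|)\exp(-|x-x'|)$. In $d$ dimensions it has $s=(d+3)/2$, so root-$n$ calibration is possible exactly when $d\leqslant6$. The case $d=6$ lies on the boundary $s=d^2/8$. For a general Matérn kernel the condition is $\nu\geqslant d(d-4)/8$.

**Table 1.** Exponent $r$ in the diameter $n^{-r}$ for this kernel

| | $d=2$ | $d=4$ | $d=6$ | $d=7$ | $d=10$ | $d=20$ |
|---|---|---|---|---|---|---|
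| Sum of squares test (at best) | 0.250 | 0.250 | 0.250 | 0.250 | 0.250 | 0.250 |
| Bound from test (5) alone | 0.357 | 0.318 | 0.300 | 0.294 | 0.283 | 0.267 |
| SCS (optimal) | 0.500 | 0.500 | 0.500 | 0.462 | 0.396 | 0.321 |

## 8. Concluding remarks

For space filling designs, coverage under feedback costs nothing in rate when $s\geqslant d^2/8$. Otherwise it costs an exactly determined power of $n$.

The results assume normal errors and known $\sigma$, $\eta$ and $s$. The constants in (3) have not been optimized, and no claim is made about numerical performance in small samples.

The lower bound uses the fact that the design rule is unknown, since different responses are paired with different rules. The optimal rate when the analyst knows the rule is not determined here.

## Appendix A: Proof of proposition 1

We may take $m=1$ and $\|g\|_\infty=1$. By linearity we may also take $g$ to be scalar. Until Section A.3, fix an axis and identify the cells of a chain with the positions of their centres. *Dyadic* numbers are those of the form $2^kLh$ with $k\geqslant0$.

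### A.1. Counting partners and bounding the weights

*Lemma 1.* In any chain, and for any $P,Q>0$:

(a) the cells with $r\geqslant P$ are at mutual distance at least $P$;

(b) a half-open interval of length $Q$ contains at most eight cells with $P\leqslant r<2P$ and $R\geqslant Q$.

*Proof.* Of two cells, the later was available as a partner to the earlier. This gives part (a), by the packing argument used for greedy online Steiner trees (Imase and Waxman, 1991).

For part (b), take the earliest such cell. When it was visited, the others were unvisited and at distance less than $Q\leqslant R$. By the definition of $R$, they are at distance less than $2r<4P$. Part (a) now bounds their number. □

Suppose that both partners are used, at signed distances $t_1$ and $t_2$ with $|t_1|=r$ and $|t_2|=R\geqslant2r$. Let $\phi$ be the restriction of $v$ to the line of the chain, with origin at the cell. Put $E(t)=\{\phi(t)-\phi(0)\}/t-\phi'(0)$. Then
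$$D_{cj}v-\phi'(0)=\frac{t_2E(t_1)-t_1E(t_2)}{t_2-t_1}.\tag{8}$$
In $D_{cj}$, the cell and its two partners have coefficients of size at most $3/(2r)$, $2/r$ and $2r/R^2$ respectively. The first two bounds also hold when only one partner is used.

Fix $c$ and add the values $|\Gamma_{c'j}(c)|$ over $c'$. There are three contributions.

(a) The term $c'=c$ is at most $3/(2Lh)$.

(b) For dyadic $P$, at most one cell on each side of $c$ has $c$ as first partner with $r\in[P,2P)$. These cells contribute at most $\sum_P4/P\leqslant8/(Lh)$.

(c) For dyadic $P$ and $Q$, at most 16 cells have $c$ as second partner with $r\in[P,2P)$ and $R\in[Q,2Q)$, and then $P\leqslant Q/2$. These contribute at most $\sum_Q\sum_{P\leqslant Q/2}64P/Q^2\leqslant64/(Lh)$.

The total is less than $74/(Lh)$. With $\bar w=\max_c|w_c|$, we have $|\pi_{cj}|\leqslant h(h^d+\bar w)/2$. Hence
$$|w_c-a_c|\leqslant(37d/L)(h^d+\bar w).$$
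Since $37d/L<\frac12$, it follows that $\bar w\leqslant3h^d$. This proves (3), and also $|\pi_{cj}|\leqslant2h^{d+1}$.

### A.2. The error for smooth functions

Extend the grid to $\mathbb R^d$, and define $[v]^2=h^d\sum_c\sup_c|v|^2$, summing over all its cells. Write $\mathcal E(v)=\sum_cw_cv(x_c)-\int gv$. In this appendix and in lemma 3, $\nabla$ differentiates in $x$.

*Lemma 2.* For smooth $v$ on $\mathbb R^d$ and $h\leqslant\beta\leqslant b$,
$$|\mathcal E(v)|\leqslant CLh^2\big\{b^{-1}[\nabla v]+(1+\log(b/\beta))[\nabla^2v]+\beta[\nabla^3v]\big\}.$$

*Proof.* Equation (2) gives
$$\sum_cw_cv(z_c)=\sum_ca_cv(z_c)+\sum_{c,j}\pi_{cj}D_{cj}v.$$
Taylor expansion about the centres then gives
$$\mathcal E(v)=\sum_{c,j}\pi_{cj}\{D_{cj}v-\partial_jv(z_c)\}+O(h^2[\nabla^2v]).\tag{9}$$

Consider one chain, and put $\varepsilon_c=|D_{cj}v-\partial_jv(z_c)|$. Let $I_k(t)$ be the integral of $|\phi^{(k)}|$ over the points within distance $t$ of the cell. Let $J_k$ be its integral over the part of the line where coordinate $j$ lies in $[-1,2]$. Taylor's formula gives
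$$|E(t)|\leqslant I_2(|t|),\qquad|E(t)-t\phi''(0)/2|\leqslant|t|I_3(|t|)/2.$$
The terms in $\phi''(0)$ cancel in (8). Therefore
$$\varepsilon_c\leqslant\begin{cases}\min\{2rI_3(R),\ 2I_2(r)+2(r/R)I_2(R)\},&R<b,\\ I_2(r),&r<b\leqslant R,\\ I_1(b)/b+I_2(b),&b\leqslant r.\end{cases}$$

Group the cells by dyadic $P$ and $Q$, with $r\in[P,2P)$ and $R\in[Q,2Q)$. In each group below, lemma 1 shows that the intervals of integration have bounded overlap.

(a) Cells with $R<\beta$, grouped by $(P,Q)$, contribute at most $C\sum_{P\leqslant Q<\beta}PJ_3\leqslant C\beta J_3$.

(b) If $r<\beta\leqslant R$, then $I_2(r)\leqslant2r\{I_2(\beta)/\beta+I_3(\beta)\}$. Group by $P$ and use lemma 1(b) with $Q=\beta$. These terms add up to at most $C(J_2+\beta J_3)$.

(c) The terms $I_2(r)$ with $\beta\leqslant r<b$ add up to at most $CJ_2$ for each $P$.

(d) The terms $(r/R)I_2(R)$ with $\beta\leqslant R<b$ add up to at most $C\sum_{P\leqslant Q}(P/Q)J_2\leqslant CJ_2$ for each $Q$.

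(e) Cells with $r\geqslant b$ contribute at most $C(J_1/b+J_2)$.

At most $2+\log_2(b/\beta)$ dyadic values occur in (c) and in (d). Hence
$$\sum_c\varepsilon_c\leqslant C\{J_1/b+(1+\log(b/\beta))J_2+\beta J_3\}.$$
Each row of cells contains at most $L$ chains. By the Cauchy–Schwarz inequality, the sum of $J_k$ over rows is at most $Ch^{1-d}[\nabla^kv]$. Substitute these bounds and $|\pi_{cj}|\leqslant2h^{d+1}$ into (9). □

### A.3. Sobolev functions

We use two standard facts. First, one linear extension operator is bounded from $L^2(\mathbb X)$ to $L^2(\mathbb R^d)$ and from $H^s(\mathbb X)$ to $H^s(\mathbb R^d)$. This follows from Stein (1970), chapter VI, and interpolation. Second, Sobolev embedding on unit cubes, summed and rescaled, gives
$$[v]^2\leqslant C\int(1+h|\omega|)^{2s}|\hat v(\omega)|^2\,\mathrm d\omega,$$
where $\hat v$ is the Fourier transform.

Put $b_k=2^{-k}b$ and $k^*=\lfloor\log_2(b/h)\rfloor$. Extend $u$, and split it by frequency as
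$$u=v_0+\cdots+v_{k^*}+v_\infty.$$
Here $v_0$ has $|\omega|\leqslant1/b$, each later $v_k$ has $1/b_{k-1}<|\omega|\leqslant1/b_k$, and $v_\infty$ is the remainder. The two facts give, for $j\leqslant3$,
$$[\nabla^jv_k]\leqslant Cb_k^{-j}2^{-ks}\|u\|_b,\qquad[v_\infty]\leqslant Ch^s\|u\|,\qquad[u-v_\infty]\leqslant C\|u\|_2.\tag{10}$$

Apply lemma 2 to $v_k$ with $\beta=b_k$. Since $h\leqslant b_k$ and $\gamma\leqslant2$,
$$|\mathcal E(v_k)|\leqslant CL(1+k)(h/b_k)^22^{-ks}\|u\|_b\leqslant CL(h/b)^\gamma(1+k)2^{-k(s-\gamma)}\|u\|_b.$$
This is summable because $\gamma<s$. Also $|\mathcal E(v_\infty)|\leqslant4[v_\infty]\leqslant C(h/b)^s\|u\|_b$. This proves (4). □

## Appendix B: Proofs for Section 4

As in theorem 1, we may complete the design and assume that a given grid is filled.

### B.1. Three lemmas

*Lemma 3.* For any scale $b\leqslant1$ with $h/b$ sufficiently small,
$$\|u\|_2\leqslant2\Big\{N^{-1}\sum_iu(x_i)^2\Big\}^{1/2}+b^s\|u\|.$$

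*Proof.* In each cell, choose the retained input at which $|u|$ is smallest. Let $\bar u$ be the step function taking the corresponding values of $u$, so that $\|\bar u\|_2^2\leqslant N^{-1}\sum u(x_i)^2$. The derivation of (10) is valid for any scale $b\in[h,1]$. Together with $s>\frac12$, it gives
$$\|u-\bar u\|_2\leqslant\sqrt d\,h\sum_k[\nabla v_k]+2[v_\infty]\leqslant C(h/b)^{1/2}\|u\|_b.$$
Rearrange, once $C(h/b)^{1/2}\leqslant\frac12$. □

*Lemma 4.* Let $y$ be admissible and $h/b$ sufficiently small. Then $\log\det(I+K/\lambda)\leqslant Cb^{-d}$. Moreover, every $\tilde y=f_t+\delta$ with $\|\delta\|\leqslant\eta$ that passes test (5) satisfies
$$\|y-\tilde y\|_b^2\leqslant C\big[b^{2s}+\{\mathcal Q(e)+\log(1/\alpha')\}/N\big].$$

*Proof.* Let $T$ be the operator on the Hilbert space of $\kappa$ whose quadratic form is $\sum u(x_i)^2$. It has the same non-zero eigenvalues as $K$. We have $T\preceq2T_1+2T_2$, where $T_1$ and $T_2$ are defined in the same way from $u-v_\infty$ and $v_\infty$.

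By (10), the form of $T_1$ is at most $CN\|u\|_2^2$. The $j$th singular value of the embedding of $H^s(\mathbb X)$ in $L^2(\mathbb X)$ is at most $Cj^{-s/d}$ (Edmunds and Triebel, 1996). So the $j$th eigenvalue of $T_1$ is at most $CNj^{-2s/d}$.

Also $v_\infty(x)^2\leqslant Ch^{2s-d}\|u\|^2$ for every $x$, so $\operatorname{tr}(T_2)\leqslant CNh^{2s-d}$. Since $N/\lambda=b^{-2s}$ and $2s>d$,
$$\log\det(I+K/\lambda)\leqslant\sum_j\log\{1+C(jb^d)^{-2s/d}\}+Cb^{-2s}h^{2s-d}\leqslant Cb^{-d}.$$

Now put $u=y-\tilde y$. Admissibility and assumption 1 give $\|u\|\leqslant C$. The vector of values $\mathbf u=(u(x_i))$ equals $\tilde e-e$. Thus
$$|\mathbf u|^2=\mathcal Q(\mathbf u)+\lambda\mathbf u^{\mathrm T}(K+\lambda I)^{-1}\mathbf u\leqslant2\mathcal Q(\tilde e)+2\mathcal Q(e)+\lambda\|u\|^2.$$
Divide by $N$, and use test (5) and lemma 3. □

*Lemma 5.* Under assumption 2, there is a function $\omega(\epsilon)\to0$ as $\epsilon\to0$ with the following property. Let $y$ and $\tilde y$ be within a small $\epsilon$ of $y_0$ in $L^2$, and let $\theta\in\Theta^*(y)$ and $t\in\Theta^*(\tilde y)$. Then $\theta$ and $t$ are within $\omega(\epsilon)$ of $\theta_0$, and
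$$\Big|V(t-\theta)-\int(\tilde y-y)\nabla f_t\Big|\leqslant\omega(\epsilon)|t-\theta|,$$
$$\|\nabla f_t-\nabla f_\theta-\nabla^2f_{\theta_0}(t-\theta)\|_\infty\leqslant\omega(\epsilon)|t-\theta|.$$

*Proof.* The criteria $\|y-f_\theta\|_2$ converge uniformly on the compact set $\Theta$ as $\epsilon\to0$, so their minimizers converge to $\theta_0$. They are then interior zeros of $\Psi(\theta,y)=\int(y-f_\theta)\nabla f_\theta$. Consequently
$$0=\Psi(t,y)-\Psi(\theta,y)+\int(\tilde y-y)\nabla f_t.$$
The Jacobian of $\Psi$ in its first argument tends to $-V$ at $(\theta_0,y_0)$. This gives the first inequality. The second follows from continuity of the second derivative. □

Taking $\tilde y=y$ shows that the best parameter is unique for $y$ near $y_0$.

### B.2. Proof of theorem 2

The $j$th set does not change once its grid is filled. By theorem 1, the probability that it ever excludes $\theta$ is at most $2^{-j}\alpha$. Summing over $j$ gives the first claim.

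By the Borel–Cantelli lemma, almost surely $e$ passes test (5) on all but finitely many filled grids. Dense inputs fill every grid. Lemma 4 then gives constants $\epsilon_j\to0$ such that, for large $j$, every $t$ in the $j$th set is optimal for some $\tilde y$ with $\|y-\tilde y\|_2\leqslant\epsilon_j$. Hence
$$\|y-f_t\|_2\leqslant\|\tilde y-f_t\|_2+\epsilon_j\leqslant\|\tilde y-f_\theta\|_2+\epsilon_j\leqslant\|y-f_\theta\|_2+2\epsilon_j.\qquad\square$$

### B.3. Proof of theorem 3

In part (b), the conditions force $L$ and $1/\alpha'$ to be at most polynomial in $N$. So in both parts $\log(1/\alpha')=O(b^{-d})$. Equation (7) and lemma 4 give $\mathcal Q(e)\leqslant Cb^{-d}$ with probability tending to 1.

On this event, take any $t\in\mathrm{SCS}$ and a response $\tilde y=f_t+\delta$ that witnesses its membership. Then $\|y-\tilde y\|_b\leqslant Cb^s$, and lemma 5 applies with $\theta=\theta^*$. Its factor $\omega$ is arbitrarily small if $\epsilon$ is small and $N$ is large.

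Put
$$U(t)=\sum_iw_i[\nabla f_t]\{Y_i-\tilde y(x_i)\},\qquad M=\sum_iw_i[\nabla f_{\theta^*}]e_i.$$
Test (6) gives $|U(t)|\leqslant CN^{-1/2}$. By (4),
$$U(t)=\sum_iw_i[\nabla f_t]e_i+\int(y-\tilde y)\nabla f_t+O\{L(h/b)^\gamma b^s\}.$$

Linearity of the weights, (3) and lemma 5 give
$$\Big|\sum_iw_i[\nabla f_t]e_i-M\Big|\leqslant|t-\theta^*|\Big\{\Big|\sum_iw_i[\nabla^2f_{\theta_0}]e_i\Big|+\frac{3\omega}N\sum_i|e_i|\Big\}.$$
Both $M$ and the first sum in braces are martingales of size $O_{\mathrm p}(N^{-1/2})$. Also $N^{-1}\sum|e_i|\leqslant\sigma$ with probability tending to 1, by Chebyshev's inequality for martingales. These bounds are uniform over designs.

The first inequality of lemma 5 now gives, simultaneously for all $t\in\mathrm{SCS}$,
$$|V(t-\theta^*)-M+U(t)|\leqslant\{(1+3\sigma)\omega+o_{\mathrm p}(1)\}|t-\theta^*|+CL(h/b)^\gamma b^s.\tag{11}$$
For small $\epsilon$, the first term on the right is absorbed by the left-hand side. This proves part (a).

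In part (b), $y=y_0$, so $\omega\to0$ and the right-hand side of (11) is $o_{\mathrm p}(N^{-1/2})$. Decompose $M$ as in theorem 1. The normal part has covariance $\sigma^2\{W+o(1)\}/N$, and the other part is $O_{\mathrm p}(L^{-1}N^{-1/2})$.

Thus $\bar\theta=\theta_0+V^{-1}M$ has the stated limit, and $V(t-\bar\theta)=-U(t)+o_{\mathrm p}(N^{-1/2})$. Test (6) bounds $\sqrt N|W_t^{-1/2}U(t)|$ by $\sigma\chi_p(\alpha)+o(1)$. Since $W_t\to W$ uniformly over the set, the proof is complete. □

## Appendix C: Proof of theorem 4

### C.1. Reduction

Let $\zeta(\theta)$ be the first coordinate of $V(\theta-\theta_0)$. We construct two joint laws $\mathbb P^\pm$ of a perturbation $\xi$ and the data, with three properties.

(a) Given almost any $\xi$, the data come from $y=y_0+\xi$ under a sequential design that fills the grid.

(b) The two laws of the data are within $\iota/4$ in total variation.

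(c) With $\mathbb P^\pm$-probability at least $1-\iota/4$, we have $y\in\mathcal Y_\epsilon$ and $\pm\zeta(\theta^*)\geqslant c_2\rho$, for a constant $c_2>0$.

These properties suffice. Under $\mathbb P^\pm$, a set with sequential coverage contains a point with $\pm\zeta\geqslant c_2\rho$, with probability at least $1-\alpha-\iota/4$. By (b) and (c), with $\mathbb P^+$-probability at least $1-2\alpha-\iota$, it contains points of both kinds and $y\in\mathcal Y_\epsilon$. Conditioning on a suitable $\xi$ gives the first claim.

For an estimator, (b) gives
$$\mathbb P^+\{\zeta(\hat\theta)\leqslant0\}+\mathbb P^-\{\zeta(\hat\theta)>0\}\geqslant1-\iota/4,$$
and the second claim follows in the same way.

By assumption 2 and lemma 5, $y_0+\xi\in\mathcal Y_\epsilon$ whenever $\|\xi\|$ is below some constant $\epsilon'>0$. Let $g_1$ be the first coordinate of $\nabla f_{\theta_0}$. It is continuous and not identically zero, so it is bounded away from zero on some cube $\mathbb X_0$. We may assume that it is positive there, exchanging the labels $\pm$ if necessary.

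All our perturbations vanish at the origin. The $n-N$ surplus observations are taken there, and they carry no information.

Let $C_1$ be a large constant, to be fixed in Section C.5. First suppose that $(h/b)^2b^s\leqslant C_1N^{-1/2}$. Observe each centre $m$ times, and take $\xi=\pm aN^{-1/2}v$ for a smooth non-negative bump $v$ inside $\mathbb X_0$. The total variation distance is at most $a\|v\|_\infty/\sigma$. So (b) holds for small $a$, and lemma 5 gives (c). The rest of this appendix treats the other case.

### C.2. Two lemmas

The first lemma is a version of a known decomposition; see Song (2026), lemma 2.4, and Eldan (2016).

*Lemma 6.* Let $\Phi:\mathbb R\to\mathbb R^2$ be $\Lambda$-Lipschitz. There is a coupling of $Z\sim N(0,1)$ with $G^+$ and $G^-$, each $N(0,\Lambda^2I)$, such that
$$(G^+-G^-)/2=\Phi(Z)-\mathbb E\Phi(Z).$$

*Proof.* Let $Z=B_1$ for a Brownian motion $B$. Then
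$$\Phi(Z)-\mathbb E\Phi(Z)=\int_0^1H_u\,\mathrm dB_u,$$
where $H_u=\mathbb E\{\Phi'(B_1)\mid B_u\}$ has norm at most $\Lambda$. With an independent planar Brownian motion $B'$, put
$$G^\pm=\pm\int_0^1H_u\,\mathrm dB_u+\int_0^1(\Lambda^2I-H_uH_u^{\mathrm T})^{1/2}\,\mathrm dB'_u.$$
Each is $N(0,\Lambda^2I)$ by Lévy's characterization. □

*Lemma 7.* For each $j\geqslant1$, there is a function $F_j$, bounded by a number $B_j$ and $B_jj^{5/4}$-Lipschitz, such that $F_j(Z)\neq0$ almost surely and
$$\mathbb EF_j(Z)=1,\qquad\mathbb E|F_j(Z)|=\frac{j+3/2}{j-1/2}.$$
Moreover, $\prod_{i=j}^qB_i\leqslant C(q/j)^2$ for all $q\geqslant j$.

*Proof.* Let $F$ be $z\mapsto j^{5/4}(z+z_j)$, clipped to $[-1,1]$. The ratio $\mathbb EF(Z)/\mathbb E|F(Z)|$ is continuous in $z_j$. It is 0 at $z_j=0$ and tends to 1 as $z_j\to\infty$. Choose $z_j$ to make it $(j-\frac12)/(j+\frac32)$, and put $F_j=B_jF$ with $B_j=1/\mathbb EF(Z)$.

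The normal density is below 0.4, so $\mathbb E|F(Z)|\geqslant1-0.8j^{-5/4}$. Hence
$$B_j\leqslant\frac{j+3/2}{j-1/2}\,(1-0.8j^{-5/4})^{-1}.$$
The product of the first factors telescopes, and the product of the second factors converges. □

### C.3. The experiment on one block

Let $q=\lfloor b/h\rfloor$ and $\ell=qh$. A *block* is a cube of side $\ell$ made of cells. Rescale it to $[-\frac12,\frac12]^d$, and let $t$ be the first coordinate. The block consists of $q$ *slabs*, each of width $1/q$ in $t$.

Fix a smooth non-zero bump $0\leqslant\psi\leqslant1$ supported in the interior of the block, and put $\varphi=\psi\cdot(1,t)^{\mathrm T}$. The perturbation on the block is $\varphi^{\mathrm T}\vartheta$ for a random $\vartheta\in\mathbb R^2$. We identify a vector $(u_1,u_2)$ with the affine function $u_1+u_2t$.

We run a single random process with state $(\mu^+,\mu^-,\Sigma)$. The law $N(\mu^\pm,\Sigma)$ will turn out to be the posterior of $\vartheta$ under $\mathbb P^\pm$. Put $\Delta=(\mu^+-\mu^-)/2$. The process starts from
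$$\mu^\pm=\pm\Delta,\qquad\Delta(t)=\beta_0\Big(t+\frac12+\frac3{4q}\Big),\qquad\Sigma=\tau^2I,$$
where $\tau=ab^s$ and $\beta_0=c_3\tau/q^2$. The constants $a\leqslant\sigma/2$ and $c_3$ are small.

There are stages $j=q,q-1,\ldots,1$. Before stage $j$, the unvisited slabs form an interval of $j$ slabs, with midpoint $o$. Put $A_j=(j-\frac12)/(2q)$, so that the points $o\pm A_j$ lie inside the end slabs of this interval. We maintain the form
$$\Delta(t)=\beta\{t-o-\varsigma(A_j+1/q)\},\qquad\varsigma=\pm1,\qquad|\beta|\leqslant\beta_0\prod_{i=j+1}^qB_i.\tag{12}$$
It holds initially with $o=0$ and $\varsigma=-1$. Each stage has two steps.

*Step 1: move the zero.* Define the affine function
$$\Phi(z)=\beta\{F_j(z)(t-o)-\varsigma A_j|F_j(z)|\}.$$
Since $\mathbb E|F_j(Z)|=1+1/(qA_j)$, we have $\mathbb E\Phi(Z)=\Delta$. Since $|o\pm A_j|\leqslant\frac12$, the coefficient vector of $\Phi(z)$ is Lipschitz in $z$ with constant
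$$\Lambda_j=2\beta_0j^{5/4}\prod_{i=j}^qB_i\leqslant C\beta_0q^2j^{-3/4}.$$

Draw $(Z,G^+,G^-)$ from lemma 6. Replace $\mu^\pm$ by $\mu^\pm+G^\pm$, and $\Sigma$ by $\Sigma-\Lambda_j^2I$. This splits a posterior into a mixture of posteriors, in the manner of Aumann and Maschler (1995).

Now $\Delta=\Phi(Z)$. It has slope $\beta F_j(Z)$ and vanishes at $t_0=o+\varsigma'A_j$, where $\varsigma'=\varsigma\operatorname{sign}F_j(Z)$.

*Step 2: observe on the zero set.* In each cell of the slab containing $t_0$, take $m$ inputs with first coordinate $t_0$ and the other coordinates central. At these inputs $\varphi^{\mathrm T}\mu^+=\varphi^{\mathrm T}\mu^-$. For each input $x$ in turn, draw
$$Y'\sim N(\varphi^{\mathrm T}\mu^\pm,\ \sigma^2+\varphi^{\mathrm T}\Sigma\varphi)$$
and report $Y=y_0(x)+Y'$. Then make the Bayes updates
$$\mu^\pm\leftarrow\mu^\pm+\frac{\Sigma\varphi\,(Y'-\varphi^{\mathrm T}\mu^\pm)}{\sigma^2+\varphi^{\mathrm T}\Sigma\varphi},\qquad\Sigma\leftarrow\Sigma-\frac{\Sigma\varphi\varphi^{\mathrm T}\Sigma}{\sigma^2+\varphi^{\mathrm T}\Sigma\varphi}.$$

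These updates leave $\Delta$ unchanged. The new midpoint is $o'=o-\varsigma'/(2q)$. For $j>1$ we have $t_0-o'=\varsigma'(A_{j-1}+1/q)$, so (12) holds at the next stage. After stage 1, every cell has $m$ inputs.

The process is well defined provided that $\Sigma$ stays positive definite. Step 1 removes in total
$$\sum_j\Lambda_j^2\leqslant Cc_3^2\tau^2\sum_jj^{-3/2}\leqslant\tau^2/4$$
for small $c_3$. While $0\preceq\Sigma\preceq\tau^2I$, each observation removes at most $2\tau^4\sigma^{-2}I$. There are $mq^d\leqslant Nb^d=b^{-2s}$ observations, so together they remove at most $\tau^2I/2$. Thus $\Sigma\succeq\tau^2I/4$ throughout.

### C.4. Both laws are sequential experiments

At the end of the process, draw $\vartheta^\pm$ from the final $N(\mu^\pm,\Sigma)$. We claim that, at every earlier time, the conditional law of $\vartheta^\pm$ given the history of the process is the current $N(\mu^\pm,\Sigma)$. The proof is by backward induction.

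Across step 1, mixing $N(\mu^\pm+G^\pm,\Sigma-\Lambda_j^2I)$ over $G^\pm\sim N(0,\Lambda_j^2I)$ gives $N(\mu^\pm,\Sigma)$.

Across an observation, $Y'$ has the predictive law of the normal linear model. By the induction hypothesis, $\vartheta^\pm$ given $Y'$ has that model's posterior law. Their joint law given the history is therefore that of the model:
$$\vartheta^\pm\sim N(\mu^\pm,\Sigma),\qquad Y'=\varphi^{\mathrm T}\vartheta^\pm+e^\pm.$$
Here $e^\pm\sim N(0,\sigma^2)$ is independent of $\vartheta^\pm$ and the history jointly. This proves the claim.

Pack $J\asymp\ell^{-d}$ disjoint blocks into $\mathbb X_0$, and run independent copies of the process on them in turn. Observe each remaining centre $m$ times, with independent errors and no perturbation. Let $\xi^\pm$ be the sum of the block perturbations $\varphi^{\mathrm T}\vartheta^\pm$, and let $\mathbb P^\pm$ be the joint law of $\xi^\pm$ and the data.

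Let $\mathcal F_{i-1}$ be generated by $\xi^\pm$ and the history just before the $i$th response. We have shown that definition 1 holds for this filtration. It continues to hold given almost any value of $\xi^\pm$, which is $\mathcal F_0$-measurable. This is property (a).

The data are the same random variables for both signs. So property (b) holds with distance zero.

### C.5. Separation of the best parameters

By the claim at time zero, the block coefficients are independent normal vectors with covariance $\tau^2I$. Their means are $\pm$ the initial $\Delta$, whose norm is at most $C\beta_0\leqslant C\tau$.

The bumps have disjoint supports, so
$$\|\xi\|_{H^k}^2\leqslant C\ell^{d-2k}\sum_{\text{blocks}}|\vartheta|^2$$
for $k=0$ and $k=\lceil s\rceil$. By interpolation, the same holds for $k=s$. Since $\ell\geqslant b/2$,
$$\mathbb E\|\xi\|^2\leqslant C\ell^{-2s}\tau^2\leqslant Ca^2,\qquad\mathbb E\|\xi\|_2^2\leqslant C\tau^2\to0.$$
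Fix $a$ so small that $\|\xi\|\leqslant\epsilon'$ with probability at least $1-\iota/12$.

The vector $\int\xi\nabla f_{\theta_0}$ is normal. Its covariance has norm at most $CJ\ell^{2d}\tau^2\leqslant C/N$, and its mean has norm at most $C\beta_0$. The initial $\Delta$ is at least $\beta_0(t+\frac12)$, and $g_1$ is bounded below on $\mathbb X_0$. So the mean of $\pm\int\xi g_1$ under $\mathbb P^\pm$ is at least $2c_4\beta_0$, for some $c_4>0$.

In the case under study,
$$\beta_0\geqslant c_3a(h/b)^2b^s\geqslant c_3aC_1N^{-1/2}.$$
Fix $C_1$ so large that, with probability at least $1-\iota/12$,
$$\pm\int\xi g_1\geqslant c_4\beta_0,\qquad\Big|\int\xi\nabla f_{\theta_0}\Big|\leqslant C\beta_0.$$

Lemma 5, with $\tilde y=y_0$, gives
$$V(\theta^*-\theta_0)=\int\xi\nabla f_{\theta_0}+o_{\mathrm p}(|\theta^*-\theta_0|).$$
For large $N$, therefore, $\pm\zeta(\theta^*)\geqslant c_4\beta_0/2$ outside a further event of probability $\iota/12$. Since $\beta_0$ is at least a constant multiple of $\rho$, property (c) holds. □
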